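# Noise-to-signal ratio of single-trajectory spectral densities in stationary Markov processes: detailed balance and entropy production

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a centered Gaussian process, the noise-to-signal ratio $\gamma$ of the single-trajectory power spectral density is at least one. We show that, up to a universal correction, detailed balance can take the place of Gaussianity. Consider any real observable, with finite fourth moment, of any stationary reversible Markov process in continuous time, at a frequency such that the record contains a whole number $k\ge2$ of periods. With the Hann window, $\gamma^2\ge 1-5/(4k)-16/k^2$, whatever the size, interactions and relaxation times of the system. The limit $1$ and the order $1/k$ are optimal. With no window, $\gamma^2\ge 1/2-8/k$. For driven finite-state Markov jump processes in a steady state, we prove that any smaller value of $\gamma$ requires an explicit amount of entropy production.

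**Keywords:** single-trajectory power spectral density, noise-to-signal ratio, detailed balance, entropy production

## 1. Introduction

The power spectral density (PSD) of one record of a real process $X(t)$, $0\le t\le T$, is

$$
S(\omega,T)=\frac1G\left|\int_0^T dt\,g(t)\,e^{\mathrm i\omega t}X(t)\right|^2,\qquad G=\int_0^T dt\,g^2(t). \tag{1}
$$

We consider the rectangular window $g=1$, which gives the usual single-trajectory PSD, and the Hann window $g(t)=1-\cos(2\pi t/T)$, the standard remedy for leakage from low frequencies. Let $\mu(\omega,T)=\mathbb E\,S(\omega,T)$ be the ensemble average, and let $\mu(\omega)$ be its limit as $T\to\infty$. The scatter between records is measured by the noise-to-signal ratio

$$
\gamma=\frac{\sqrt{\operatorname{var}S(\omega,T)}}{\mu(\omega,T)}. \tag{2}
$$

For instance, a sample average needs $\gamma^2/\varepsilon^2$ independent records to reach a relative error $\varepsilon$.

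This ratio was computed for Brownian motion [1], fractional Brownian motion [2] and the Brownian gyrator [3]. Squarcini, Marinari, Oshanin, Peliti and Rondoni [4] then deduced from Wick's theorem that $1\le\gamma\le\sqrt2$ for every centered Gaussian process. Outside the Gaussian class, the classical results are asymptotic. Peligrad and Wu [5] proved that, for regular stationary ergodic sequences and for reversible Markov chains, $S$ becomes exponentially distributed as $T\to\infty$ at almost every frequency. Such theorems hold the process fixed. They do not constrain a finite record of a system that may be strongly nonlinear and may relax on times longer than $T$.

The question is therefore whether $\gamma\ge1$ is a peculiarity of Gaussian statistics or has a physical origin. We show that it holds throughout equilibrium, up to a correction that depends only on the number of periods observed, and that going below it costs dissipation.

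Throughout, $X(t)=f(Y(t))$, where $Y$ is a stationary continuous-time Markov process with stationary law $p$, and $f$ is real with $\mathbb E X^4<\infty$. The state $Y$ may be hidden, and $X$ need not be Markovian or centered. We work at the Fourier frequencies

$$
\omega=2\pi k/T, \tag{3}
$$

with an integer $k\ge1$ for the rectangular window and $k\ge2$ for the Hann window. At these frequencies a constant signal has $S=0$. We assume $\mu(\omega,T)>0$, so that $\gamma$ is defined.

We say that $Y$ obeys *detailed balance* if its transition operators $P_t$ form a strongly continuous self-adjoint semigroup on $L^2(p)$. This covers equilibrium jump processes and overdamped Langevin dynamics with any number of degrees of freedom. It does not cover inertial dynamics.

**Theorem 1.** *Let $Y$ obey detailed balance, and let $\omega$ be as in (3). For the Hann window,*

$$
\gamma^2\ge 1-\frac{5}{4k}-\frac{16}{k^2}. \tag{4}
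$$

*For the rectangular window,*

$$
\mathbb E\,S^2(\omega,T)\ge 2\left(1-\frac1{\pi k}\right)^2\mu^2(\omega) \tag{5}
$$

*and*

$$
\gamma^2\ge\frac12-\frac8k. \tag{6}
$$

No spectral gap, mixing condition or ergodicity is assumed. Inequality (5) gives $\gamma^2\ge1-O(1/k)$ when the finite-time bias of $\mu(\omega,T)$ is negligible, while (4) and (6) hold regardless of bias.

Now let $Y$ be a jump process on finitely many states, with arbitrary rates $w_{xy}$, stationary probabilities $p_x>0$ and fluxes $j_{xy}=p_xw_{xy}$. The mean entropy produced during one record, in units of $k_B$, is

$$
\Sigma=T\sum_{x<y}(j_{xy}-j_{yx})\ln\frac{j_{xy}}{j_{yx}} .
$$

Denote by $\gamma_k^2$ the right-hand side of (4) or (6), according to the window. It is positive for $k\ge5$ and $k\ge17$, respectively.

**Theorem 2.** *For every stationary finite-state jump process and every observable, at any frequency (3) with $\gamma_k^2>0$,*

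$$
\frac{\gamma^2}{1+\gamma^2}\ge\frac{\gamma_k^2}{1+\gamma_k^2}\,e^{-\Sigma/4-\sqrt\Sigma}. \tag{7}
$$

*In particular, $\gamma<\gamma_k$ implies*

$$
\Sigma\ge4\left(\sqrt{1+\ln\frac{1+\gamma^{-2}}{1+\gamma_k^{-2}}}-1\right)^2. \tag{8}
$$

Inequality (8) uses one scalar signal at one frequency and requires no knowledge of the underlying states or rates. The closest earlier result is that of Dechant [6], who bounded the *mean* PSD in and out of equilibrium and related its peaks to dissipation. The thermodynamic uncertainty relations [7, 8] concern currents, which change sign under time reversal, whereas $S$ does not. Bounds from time-symmetric data are known for waiting times [9] and for counts of transitions [10, 11]. We are not aware of an earlier thermodynamic bound on the fluctuations of a spectrum.

Section 2 proves an inequality that replaces Wick's theorem under detailed balance, and Section 3 deduces Theorem 1 from it. Section 4 proves Theorem 2 by finding an equilibrium process inside the time-symmetrized driven one. Section 5 discusses limiting cases, and Section 6 concludes.

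## 2. The fourth-moment inequality

Let $Y$ obey detailed balance. By the spectral theorem, there is a finite positive measure $\rho$ on $[0,\infty)$ such that

$$
\mathbb E[X(0)X(t)]=\int\rho(d\lambda)\,e^{-\lambda|t|}.
$$

For a continuous complex function $\phi$ on $[0,T]$, put $F=\int_0^Tdt\,\phi(t)X(t)$ and

$$
K(s,t)=\int\rho(d\lambda)\,2\lambda\int_0^s ds'\,\phi(s')e^{-\lambda(s-s')}\int_t^T dt'\,\phi(t')e^{-\lambda(t'-t)} .
$$

We shall prove that

$$
\mathbb E|F|^4\ \ge\ |\mathbb E F^2|^2+4\iint_{0<s<t<T}ds\,dt\,|K(s,t)|^2 . \tag{9}
$$

The right-hand side depends only on the two-point function. The proof uses martingales running in both directions of time, a device that goes back to Lyons and Zheng [12]. Here we apply it to $F^2$.

We first discretize time. Let $h=T/N$, $Y_n=Y(nh)$, $P=P_h$, $a_n=h\phi(nh)$ and $F_N=\sum_{n=0}^Na_nf(Y_n)$. Define the functions

$$
u_n=\sum_{j>n}a_jP^{\,j-n-1}f,\qquad v_m=\sum_{l<m}a_lP^{\,m-1-l}f ,
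$$

which belong to $L^4(p)$. For a complex random variable $Z$, write $\operatorname{var}Z=\mathbb E|Z-\mathbb EZ|^2$. The variance of $u(Y_1)$ given $Y_0$ is $\Gamma[u](Y_0)$, where

$$
\Gamma[u]=P|u|^2-|Pu|^2 .
$$

*Forward in time.* Split $F_N=A_n+B_n$, where $A_n$ contains the terms with index at most $n$. By the Markov property, for $0\le n<N$,

$$
\Delta_n:=\mathbb E[F_N^2\mid Y_0,\dots,Y_{n+1}]-\mathbb E[F_N^2\mid Y_0,\dots,Y_n]=2A_nD_n+W_n ,
$$

with

$$
D_n=u_n(Y_{n+1})-Pu_n(Y_n),\qquad W_n=\mathbb E[B_n^2\mid Y_{n+1}]-\mathbb E[B_n^2\mid Y_n].
$$

The $\Delta_n$ are orthogonal to each other and to $\mathbb E[F_N^2\mid Y_0]$. Hence

$$
\mathbb E|F_N|^4\ge|\mathbb EF_N^2|^2+\sum_n\mathbb E|\Delta_n|^2 .
$$

Given $(Y_n,Y_{n+1})$, the variables $D_n$ and $W_n$ are constants, and the law of $A_n$ depends only on $Y_n$. Therefore

$$
\mathbb E|\Delta_n|^2\ge\mathbb E\operatorname{var}(\Delta_n\mid Y_n,Y_{n+1})=4\,\mathbb E\big[\operatorname{var}(A_n\mid Y_n)\,\Gamma[u_n](Y_n)\big].
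$$

*Backward in time.* Starting from $Y_n$, reveal $Y_{n-1},\dots,Y_0$ in this order. The reversed chain also has the kernel $P$, so revealing $Y_{m-1}$ changes the conditional mean of $A_n$ by $v_m(Y_{m-1})-Pv_m(Y_m)$. These increments are orthogonal given $Y_n$, which yields

$$
\operatorname{var}(A_n\mid Y_n)=\sum_{m=1}^n\mathbb E\big[\Gamma[v_m](Y_m)\mid Y_n\big].
$$

Combining the last three displays, we obtain

$$
\mathbb E|F_N|^4\ge|\mathbb EF_N^2|^2+4\sum_{1\le m\le n<N}\mathbb E\big[\Gamma[v_m](Y_m)\,\Gamma[u_n](Y_n)\big]. \tag{10}
$$

*Reduction to the two-point function.* Fix $m\le n$ and put $c=(\Gamma[v_m]\Gamma[u_n])^{1/2}\in L^2(p)$. By detailed balance, $(Y_m,Y_n)$ and $(Y_n,Y_m)$ have the same law. Averaging over the two orders and using the inequality between the arithmetic and geometric means gives

$$
\mathbb E\big[\Gamma[v_m](Y_m)\Gamma[u_n](Y_n)\big]\ge\mathbb E[c(Y_m)c(Y_n)]=\big\|P_{(n-m)h/2}\,c\big\|_{L^2(p)}^2\ge\Big(\int c\,dp\Big)^2 .
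$$

The Cauchy–Schwarz inequality for the one-step covariance gives $c\ge|P(u_nv_m)-(Pu_n)(Pv_m)|$. Consequently

$$
\int c\,dp\ge\Big|\int u_n(1-P^2)v_m\,dp\Big|=h\,|K_N(m,n)|,
$$

where

$$
K_N(m,n)=\int\rho(d\lambda)\,\frac{1-e^{-2\lambda h}}{h}\sum_{l<m}a_le^{-\lambda h(m-1-l)}\sum_{j>n}a_je^{-\lambda h(j-n-1)} .
$$

The sum in (10) is thus at least $h^2\sum_{m\le n}|K_N(m,n)|^2$.

Finally, let $N\to\infty$. For $\lambda>0$, the two sums in $K_N$ are bounded by $h\|\phi\|_\infty/(1-e^{-\lambda h})$ and $T\|\phi\|_\infty$, respectively. The integrand is therefore at most $2T\|\phi\|_\infty^2$ in modulus. By dominated convergence, $K_N(m,n)\to K(s,t)$ boundedly as $mh\to s$ and $nh\to t$, so the double sum converges to the integral in (9). The process $X$ is continuous in mean square, and the variables $X^4(t)$ are uniformly integrable by stationarity. Thus $X$ is continuous in $L^4$, and $F_N\to F$ in $L^4$. This proves (9).

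## 3. The noise-to-signal inequality in equilibrium

We apply (9) with $\phi(t)=g(t)e^{\mathrm i\omega t}$. Set

$$
z=\lambda+\mathrm i\omega,\qquad \nu(d\lambda)=\frac{2\lambda}{|z|^2}\rho(d\lambda),\qquad \alpha_\lambda(s)=z\int_0^sds'\,g(s')e^{-z(s-s')} .
$$

The total mass of $\nu$ is $\mu(\omega)$. An atom of $\rho$ at $\lambda=0$ contributes nothing to $\mu(\omega,T)$, because $\int\phi=0$. Hence $\mu(\omega)>0$, and we rescale $f$ so that $\mu(\omega)=1$.

Both windows satisfy $g(T-t)=g(t)$. With a star denoting complex conjugation, it follows that

$$
K(s,T-r)=e^{\mathrm i\omega(s+T-r)}Q(s,r),\qquad Q(s,r)=\int\nu(d\lambda)\,\alpha_\lambda(s)\alpha_\lambda^*(r).
$$

Writing $\triangle=\{s,r>0,\ s+r<T\}$, we get from (9)

$$
\mathbb ES^2\ge\frac4{G^2}\iint_\triangle ds\,dr\,|Q(s,r)|^2 . \tag{11}
$$

Since $\iint_\triangle g^2(s)g^2(r)=G^2/2$, the Cauchy–Schwarz inequality turns this into

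$$
\mathbb ES^2\ge2\Big(\int J\,d\nu\Big)^2,\qquad J(\lambda)=\frac2{G^2}\iint_\triangle ds\,dr\,g(s)\alpha_\lambda(s)\,g(r)\alpha_\lambda^*(r). \tag{12}
$$

The function $J$ is real, by the symmetry $s\leftrightarrow r$. Directly from the two-point function, we also have

$$
\mathbb ES=\int M\,d\nu,\qquad M(\lambda)=\frac1{G\lambda}\operatorname{Re}\Big[z^*\int_0^Tds\,g(s)\alpha_\lambda(s)\Big]. \tag{13}
$$

The system now enters only through the probability measure $\nu$. Bounds on $J$ and $M$ that are uniform in $\lambda$ will therefore hold for all systems at once.

*The Hann window.* Inequality (4) is trivial for $k\le4$, so let $k\ge5$. Choose the unit of time so that $T=2\pi$. Then $\omega=k$, $g=1-\cos s$ and $G=3\pi$. Solving $\alpha_\lambda'+z\alpha_\lambda=zg$ with $\alpha_\lambda(0)=0$ gives

$$
\alpha_\lambda=g+\beta,\qquad\beta(s)=\frac{\cos s-e^{-zs}-z\sin s}{z^2+1}.
$$

Put $q=k^2-1$, so that $|z^2+1|\ge|z|^2-1\ge q$. With $H(s)=\int_s^{2\pi}g^2$,

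$$
\frac{9\pi^2}2(J-1)=2\operatorname{Re}\int_0^{2\pi}g\beta H+\iint_\triangle g(s)\beta(s)\,g(r)\beta^*(r). \tag{14}
$$

For the first term, an integration by parts and the identity $H(s)+H(2\pi-s)=3\pi$ give

$$
\int gH\sin s=\frac12\int g^4=\frac{35\pi}8,\qquad\int gH\cos s=-\frac{3\pi^2}2,\qquad\Big|\int gHe^{-zs}\Big|\le\int gH=3\pi^2 .
$$

Moreover,

$$
\operatorname{Re}\frac z{z^2+1}=\frac12\sum_\pm\frac{\lambda}{\lambda^2+(k\pm1)^2}\le\frac k{2q}.
$$

The first term in (14) is therefore at least $-35\pi k/(8q)-9\pi^2/q$.

For the second term, we bound $g|\beta|$ by $g(s)(2+|z||\sin s|)/(|z|^2-1)$. This function is symmetric about $s=\pi$. Its integral is $4(\pi+|z|)/(|z|^2-1)$, which is at most $4(\pi+k)/q$. By the symmetry, the modulus of the second term is at most half the square of this number. Altogether,

$$
J\ge1-\frac{35k}{36\pi q}-\frac2q-\Big(\frac{4(k+\pi)}{3\pi q}\Big)^2\ge1-\frac{0.31}k-\frac{2.7}{k^2}. \tag{15}
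$$

In the last step we wrote $k/q=1/k+1/(kq)$. The three remainders, multiplied by $k^2$, decrease with $k$, and at $k=5$ they are below $0.07$, $2.09$ and $0.52$.

For the mean, we compute

$$
\int_0^{2\pi}g\alpha_\lambda=3\pi-\frac\pi{z^2+1}-\frac{1-e^{-2\pi\lambda}}{z(z^2+1)^2},\qquad\operatorname{Re}\frac{z^*}{z^2+1}=\frac{\lambda(\lambda^2-3k^2+1)}{|z^2+1|^2}.
$$

Using $1-e^{-2\pi\lambda}\le2\pi\lambda$ in (13), we find

$$
M\le1+\frac{3k^2+1}{3q^2}\le1+\frac{1.1}{k^2}. \tag{16}
$$

Equations (12), (13), (15) and (16) yield

$$
1+\gamma^2\ge2\Big(1-\frac{0.31}k-\frac{3.8}{k^2}\Big)^2\ge2-\frac{1.24}k-\frac{15.2}{k^2},
$$

which proves (4).

*The rectangular window.* Here $G=T$, $\alpha_\lambda(s)=1-e^{-zs}$ and $e^{-zT}=e^{-\lambda T}$. With $x=\lambda/\omega$ and $\theta=\omega T=2\pi k$, the integrals in (12) and (13) are

$$
J=1-\frac2\theta+\frac{2(1-x)^2}{\theta(1+x^2)}+\frac{2(3x^2-1)(1-e^{-\theta x})}{\theta^2(1+x^2)^2},\qquad M=1+\frac{1-x^2}{1+x^2}\,\frac{1-e^{-\lambda T}}{\lambda T}. \tag{17}
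$$

The last term of $J$ is negative only if $x<1/\sqrt3$. In that range $\theta(1-x)^2\ge2\pi(1-1/\sqrt3)^2>1$, so the preceding term outweighs it. Hence $J\ge1-2/\theta$ for all $\lambda$, and (12) gives (5).

To prove (6), we return to (11). The function $\ell(s)=\int\nu(d\lambda)e^{-\lambda s}$ is positive and decreasing, with $\ell(0)=1$. Let $L=T^{-1}\int_0^T\ell$. By (17), $\mathbb ES\le1+L$. Furthermore,

$$
\begin{aligned}
|Q|^2={}&1+\ell^2(s)+\ell^2(r)+\ell^2(s+r)\\
&+2\ell(s+r)\cos\omega(r-s)+2\ell(s)\ell(r)\cos\omega(s+r)\\
&-2[\ell(s)+\ell(r)\ell(s+r)]\cos\omega s-2[\ell(r)+\ell(s)\ell(s+r)]\cos\omega r .
\end{aligned}
$$

The first line integrates over $\triangle$ to $T^2/2+\int_0^T(2T-s)\ell^2(s)\,ds$. Both $2T-s$ and $\ell^2$ decrease, so the Chebyshev and Cauchy–Schwarz inequalities bound this from below by $T^2(1+3L^2)/2$.

For the remaining terms we use the second mean value theorem. The first term of the second line integrates to $(2/\omega)\int_0^T\ell(s)\sin\omega s\,ds\ge0$. If $b$ is nonincreasing with values in $[0,1]$, then $|\int_0^yb(s)\cos(\omega s+\varphi)\,ds|$ is at most $2/\omega$, and at most $1/\omega$ when $\varphi=0$. Each of the last three terms therefore contributes at least $-4T/\omega$. Thus

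$$
\mathbb ES^2\ge2+6L^2-\frac{48}\theta\ge\Big(\frac32-\frac{48}\theta\Big)(1+L)^2 ,
$$

where we used $2+6L^2-\frac32(1+L)^2=\frac12(3L-1)^2$. Since $48/\theta<8/k$ and $\mathbb ES\le1+L$, this proves (6) and completes the proof of Theorem 1.

## 4. The noise-to-signal inequality out of equilibrium

Let $Y$ now be a stationary finite-state jump process with $\Sigma<\infty$; otherwise (7) is trivial. Denote by $\mathcal P$ the law of its path on $[0,T]$, and by $\mathcal P^\dagger$ the law of the reversed path $Y(T-t)$. We claim that there is a *stationary jump process obeying detailed balance*, on a subset of the same states, whose path law $\mathcal P^{\rm eq}$ satisfies

$$
\frac{\mathcal P+\mathcal P^\dagger}2\ \ge\ e^{-\Sigma/4-\sqrt\Sigma}\ \mathcal P^{\rm eq} \tag{18}
$$

as an inequality between measures. For time-symmetric measurements, the driven system thus behaves as a mixture in which at least a fraction $e^{-\Sigma/4-\sqrt\Sigma}$ of the records comes from an equilibrium system.

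The construction starts from the geometric means of forward and backward fluxes, a known way of attaching an equilibrium dynamics to a driven one (see, e.g., [13]). We then apply a Doob transform. The usual choice for this transform is the principal eigenvector, but it may be localized on very rare states. We use the solution of a constrained problem instead.

For $\Sigma=0$ we take $\mathcal P^{\rm eq}=\mathcal P$. Otherwise, let $R_x=\sum_{y\ne x}w_{xy}$ be the escape rates, and define $\eta$ by $\eta T=\Sigma/4+\sqrt\Sigma/2$. Let $\psi$ maximize

$$
U(\psi)=\sum_{x\ne y}\sqrt{j_{xy}j_{yx}}\,\psi_x\psi_y+\sum_xp_x(\eta-R_x)\psi_x^2
$$

over the cube $0\le\psi_x\le1$. We need two properties of this maximizer.

First, a positive coordinate can be decreased, so $\partial U/\partial\psi_x\ge0$ wherever $\psi_x>0$. With $\bar w_{xy}=\sqrt{j_{xy}j_{yx}}/p_x$, this reads

$$
\sum_{y\ne x}\bar w_{xy}\frac{\psi_y}{\psi_x}\ge R_x-\eta . \tag{19}
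$$

Second, the mass $Z=\sum_xp_x\psi_x^2$ is not too small. From $2\sqrt{j_{xy}j_{yx}}\psi_x\psi_y\le j_{xy}\psi_x^2+j_{yx}\psi_y^2$ we get $U(\psi)\le\eta Z$. From the elementary inequality $(\sqrt a-\sqrt b)^2\le\frac14(a-b)\ln(a/b)$ we get

$$
U(\psi)\ge U(1)=\eta-\sum_{x<y}\big(\sqrt{j_{xy}}-\sqrt{j_{yx}}\big)^2\ge\eta-\frac\Sigma{4T}.
$$

Therefore

$$
Z\ge1-\frac{\Sigma}{4\eta T}=\frac1{1+\sqrt\Sigma/2}\ge e^{-\sqrt\Sigma/2}. \tag{20}
$$

On the states with $\psi_x>0$, define

$$
p_x^{\rm eq}=\frac{p_x\psi_x^2}Z,\qquad w^{\rm eq}_{xy}=\bar w_{xy}\frac{\psi_y}{\psi_x}.
$$

The flux $p_x^{\rm eq}w_{xy}^{\rm eq}=\sqrt{j_{xy}j_{yx}}\,\psi_x\psi_y/Z$ is symmetric, so this process is stationary and obeys detailed balance. By (19), its escape rates satisfy $R_x^{\rm eq}\ge R_x-\eta$.

Consider a path $y(t)$ that visits $y_0,\dots,y_n$ with given jump times, and denote path densities by the same letters as the laws. Then

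$$
\mathcal P=p_{y_0}\prod_{m=1}^n\frac{j_{y_{m-1}y_m}}{p_{y_{m-1}}}\;e^{-\int_0^TR_{y(t)}dt},
$$

and $\mathcal P^\dagger$ is the same expression with each $j_{xy}$ replaced by $j_{yx}$. If the path leaves the support of $\psi$, then $\mathcal P^{\rm eq}=0$. Otherwise the ratios of $\psi$ telescope, and $\psi\le1$ gives

$$
\mathcal P^{\rm eq}=\frac{\psi_{y_0}\psi_{y_n}}Z\,p_{y_0}\prod_{m=1}^n\bar w_{y_{m-1}y_m}\;e^{-\int_0^TR^{\rm eq}_{y(t)}dt}\le\frac{e^{\eta T}}Z\sqrt{\mathcal P\mathcal P^\dagger}\le\frac{e^{\eta T}}Z\,\frac{\mathcal P+\mathcal P^\dagger}2 .
$$

Together with (20), this proves (18).

We now apply (18) to the PSD. Because $X$ is real and $g$ is symmetric, reversing a path leaves $S$ unchanged. For every real $\kappa$, therefore,

$$
\mathbb E(1-\kappa S)^2\ge e^{-\Sigma/4-\sqrt\Sigma}\ \mathbb E^{\rm eq}(1-\kappa S)^2 .
$$

For any law with $\mathbb ES>0$, the minimum of $\mathbb E(1-\kappa S)^2$ over $\kappa$ equals $\gamma^2/(1+\gamma^2)$. By Theorem 1, the equilibrium average on the right is thus at least $\gamma_k^2/(1+\gamma_k^2)$. This also holds if $S$ vanishes almost surely under $\mathcal P^{\rm eq}$, since the average is then $1$. Minimizing the left-hand side gives (7), and solving for $\Sigma$ gives (8).

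The uniformity of Theorem 1 is essential here, because we have no control over the relaxation times, or even the ergodicity, of $\mathcal P^{\rm eq}$.

## 5. Limiting cases and examples

*The two-state process.* Let $X=\pm1$ flip at rate $\lambda/2$. At four ordered times with gaps $\tau_1,\tau_2,\tau_3$, its fourth moment is $e^{-\lambda(\tau_1+\tau_3)}$, so its fourth cumulant is $-2e^{-\lambda(\tau_1+2\tau_2+\tau_3)}$. Fix $\lambda$ and $\omega$, and let $k\to\infty$.

In $\mathbb E|F|^4$, each of the six orderings $(\epsilon_1,\dots,\epsilon_4)$ of the signs $(+,+,-,-)$ of the phases occurs four times. Integrating over the gaps gives the factor

$$
\big[(\lambda+\mathrm i\epsilon_1\omega)\,(2\lambda+\mathrm i(\epsilon_1+\epsilon_2)\omega)\,(\lambda-\mathrm i\epsilon_4\omega)\big]^{-1}.
$$

Summing over the orderings, we find

$$
\mathbb E|F|^4-2(\mathbb E|F|^2)^2-|\mathbb EF^2|^2=-8\Big(\frac{2\lambda}{|z|^4}+\operatorname{Re}\frac1{z^3}\Big)\int_0^Tg^4+O(1).
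$$

Also $\mathbb E|F|^2=2\lambda G/|z|^2+O(1)$ and $\mathbb EF^2=O(1)$. For $\lambda=\omega$ it follows that

$$
\gamma^2=1-\frac{35}{18\pi k}+O(k^{-2})\quad\text{(Hann)},\qquad\gamma^2=1-\frac1{\pi k}+O(k^{-2})\quad\text{(rectangular)} .
$$

The Gaussian inequality $\gamma\ge1$ can therefore fail in equilibrium, and neither the limit $1$ nor the order $1/k$ in (4) can be improved. The best coefficient of $1/k$ lies between $35/(18\pi)\approx0.62$ and $5/4$. Since $M=1$ in (17) when $\lambda=\omega$, the constant $2$ and the order $1/k$ in (5) are optimal as well.

In the opposite limit, $\lambda\to0$ at fixed $T$ and $k$, we have $S=0$ unless a flip occurs, so $\gamma\to\infty$. The Gaussian upper bound $\sqrt2$ thus has no equilibrium counterpart. At a frequency with $\int_0^Tg\,e^{\mathrm i\omega t}dt\ne0$, the same limit gives $\gamma\to0$. This is the reason for the restriction (3).

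*A driven ring.* Let $Y$ hop on a ring of $N$ sites, forward at rate $N\omega/\pi$ and backward at rate $N\omega/(2\pi)$, and let $X=\cos(2\pi Y/N)$. As $N\to\infty$, the law of large numbers shows that $X$ converges in law to $\cos(\omega t+\varphi)$ with a uniform phase. For both windows, $S$ then tends boundedly to a positive constant. Hence $\gamma\to0$ while $\Sigma\to\infty$, and no positive bound independent of $\Sigma$ exists.

*A time-symmetric signal with a Lorentzian spectrum.* Let

$$
X(t)=\sum_{j\in\mathbb Z}\epsilon_jK_0(\lambda|t-t_j|),\qquad t_j=t_0+jT/2,
$$

where $K_0$ is the modified Bessel function, $t_0$ is uniform on $[0,T/2)$, and the $\epsilon_j$ are independent fair signs, independent of $t_0$. This process is stationary and statistically invariant under time reversal. The Fourier transform of one pulse is $\pi(\lambda^2+\omega^2)^{-1/2}$, so $X$ has exactly the covariance of an equilibrium Ornstein–Uhlenbeck process.

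As $\lambda\to\infty$, the pulses multiplied by $\lambda/\pi$ tend to delta functions, two of which lie in the record. For the Hann window, $|\lambda F/\pi|^2$ tends boundedly to $4$ or to $4\cos^2(2\pi t_0/T)$, with equal probabilities. This gives $\gamma^2\to2/9$, which is below the bound (4) for every $k\ge6$. For large $\lambda$, Theorem 1 therefore excludes every hidden Markov model with detailed balance, although neither the mean PSD nor a test of time asymmetry could do so.

## 6. Conclusions

The large scatter of single-trajectory spectra found in [4] for Gaussian processes is a general feature of equilibrium. For every observable with finite fourth moment of a stationary reversible Markov process, the Hann-windowed PSD at the $k$-th Fourier frequency satisfies $\gamma^2\ge1-O(1/k)$, with constants independent of the system. For finite-state jump processes, a more reproducible spectrum requires at least the entropy production (8).

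The two tools behind these results are not specific to spectra. Inequality (9) bounds the fourth moment of any continuously weighted time integral of an equilibrium signal in terms of its two-point function. Inequality (18) carries any lower bound on the mean of a nonnegative time-symmetric path observable, valid for all equilibrium processes, over to driven finite-state processes.

We do not claim that the constant $1/2$ in (6), or the dependence on $\Sigma$ in (7), is optimal. In particular, we do not know whether the smallest attainable $\gamma$ decays only as a power of $\Sigma$.
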